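# A Curse of Dimensionality for Distributions-based Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributions-based approach to data-consistent inversion reweights simulated samples, or bins of samples, so that their empirical distribution function is closest in $L^2$ to the observed distribution function. We show that it can require exponentially many samples in the dimension $d$ of the data space, even when the observed density is at most twice the predicted one. Suppose the predicted outputs have iid nondegenerate coordinates in $[0,1)$, and the bins are formed without using the observations and are represented by their averages. Below an exponential sample size, the computed output means are then, with high probability, essentially independent of the observed distribution. When the predicted and observed distributions are both uniform, we obtain sharper results. With $n\sim\gamma(4/3)^d$ unbinned samples, a fraction $(1-\gamma)_+$ of the mass collapses onto a few samples according to a Poisson–Dirichlet law. The one-dimensional marginals are not recovered with $(e/2-\varepsilon)^d$ unbinned samples, and they are recovered with $(e+\varepsilon)^d$. Binning on a regular grid with at least two cells per axis converges in total variation only if the number of cells per axis grows faster than $d$.

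## 1. Introduction

An inverse problem may ask for a best-fitting parameter, for a posterior on a fixed unknown parameter, or for the law of a parameter that varies between experiments. Data-consistent inversion (DCI) addresses the last question. It seeks a measure on the parameters whose push-forward through the model is the observed measure.

The solution of Butler, Jakeman and Wildey [5] requires density estimates on the data space. Bergstrom, Butler and Wildey [4] replace these by a quadratic program (QP), due to Amaral, Allaire and Willcox [1], that fits a weighted empirical distribution function (EDF) to the observations. They analyze convergence in fixed dimension, without rates, and recommend the method for problems with few samples or many dimensions. We ask how far their convergence theory can be improved when the data dimension grows.

### 1.1. Comparison to related work

For a uniform target, the objective of the QP is the $L^2$ star discrepancy. Reducing it by a fixed factor, relative to the empty rule, requires exponentially many nodes [14]. See [7] for the recent $L^1$ analogue with nonnegative weights, and [10, 13] for upper bounds with reweighted random nodes. These results concern the *value* of the objective. They do not determine whether the *minimizer* is useful. Indeed, equal weights on polynomially many random points have a huge relative discrepancy and excellent marginals.

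The closest earlier work is Matoušek's observation [12] that $n$ copies of a corner of the cube have smaller discrepancy than the root mean square for $n$ random points until $n\approx(3/2)^d$. Clément, Kirk, Owen and Rusch [6] extend this pathology to other discrepancies and propose a remedy. Both papers compare specially constructed configurations with random ones. We describe the optimal weights on the samples actually drawn, and their dependence on the target. Weight collapse is also familiar from particle filters [3], where it is caused by an extreme likelihood ratio. Here it occurs when the ratio is identically one.

### 1.2. Contributions

The first result is a deterministic inequality for arbitrary representative points (Theorem 4.1). It bounds the effect of the target on the computed marginals, with no separation or conditioning assumption. For predictions with iid nondegenerate coordinates, it gives an exponential lower bound for every binning by cell averages that is chosen independently of the target, including K-means (Corollary 4.2).

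The other results concern uniform predictions. Without binning, we find the sharp threshold for collapse and the limit law of the weights (Theorem 4.3 and Proposition 4.4). We then show that the sample size needed for consistent marginals is $e^{\Theta(d)}$ (Theorem 4.5). On regular grids we solve the QP exactly and find a superexponential cost (Theorem 4.6).

The proof of Theorem 4.1 combines the idea behind Vybíral's variant of the Schur product theorem [17], used for quadrature lower bounds in [11], with the classical two-constants argument of complex analysis. Proposition 4.4 is a standard type of limit for sums of random exponentials [2], and we include its proof.

### 1.3. Organization

Sections 2 and 3 recall DCI and the QP. Section 4 states the results, with the longer proofs placed in the appendices. Section 5 gives examples and discusses other objectives. Section 6 concludes.

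## 2. Data-Consistent Inversion

### 2.1. Terminology and notation

Let $Q:\Lambda\to\mathcal D=[0,1]^d$ be the map from parameters to outputs. An initial measure $P_{\rm init}$ on $\Lambda$ has push-forward $P_{\rm pred}$. The strong predictability assumption of [4] says that, for some $C\ge1$, the observed measure $P$ belongs to
$$\mathcal P_C=\{\text{probability measures }P:\ P\le C\,P_{\rm pred}\}.$$
With $r=dP/dP_{\rm pred}$, the DCI solution is $dP_{\rm update}=r(Q(\lambda))\,dP_{\rm init}$. Its push-forward is $P$. In particular, it reproduces the mean and the marginal law of each output $Q_k$. Our main lower bounds show that these weak requirements already fail.

We describe a datum $q$ by its reflection $x=\mathbf 1-q$, and write all measures on $\mathcal D$ in this coordinate. Superscripts index points, subscripts index coordinates, and $\preceq$ is the coordinatewise order. Unless stated otherwise, the target $P$ is known exactly.

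### 2.2. An illustrative example

Let $P_{\rm init}$ be uniform on $[0,1]^{d+1}$, and let $Q$ return the first $d$ coordinates. Then $P_{\rm pred}$ is uniform. If $P=P_{\rm pred}$, the correct update is $P_{\rm init}$ itself. Equal weights on $n$ samples estimate the probability of any fixed event with error $O(n^{-1/2})$, whatever the dimension.

## 3. Empirical Distributions and Optimal Weights

### 3.1. The quadratic program

Given $x^1,\dots,x^p\in(0,1]^d$, the method minimizes, over probability vectors $w$, the squared $L^2$ distance between distribution functions:
$$D(w)^2=\int_{[0,1]^d}\Big(\sum_i w_i\mathbb I(t\preceq x^i)-P(x\succeq t)\Big)^2dt=w^\top Kw-2b^\top w+\text{const}. \tag{3.1}$$
Here
$$K(x,y)=\prod_{k=1}^d\min(x_k,y_k),\qquad K_{ij}=K(x^i,x^j),\qquad b_i=\int K(x^i,y)\,dP(y).$$
The minimizer is unique if the points are distinct. Set $a_i=K_{ii}=\prod_kx^i_k$ and $a_*=\min_i a_i$. The ratio $b_i/a_i$ is the average of the observed distribution function over the box $[q^i,\mathbf 1]$.

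**Lemma 3.1.** *For every minimizer $w$ there is a real $\tau$ such that*
$$(Kw)_i\ge\tau+b_i\quad\text{for all }i,\text{ with equality if }w_i>0. \tag{3.2}$$
*Moreover,*
$$\tau\le a_*,\qquad w_i\le(\tau_++b_i)/a_i. \tag{3.3}$$
*If $b_i\le\eta a_i$ for all $i$ and $p\eta<1$, then $\tau>0$.*

*Proof.* The conditions (3.2) are the Karush–Kuhn–Tucker conditions. Since $0\le K_{ij}\le a_i$, we have $w_ia_i\le(Kw)_i\le a_i$, which gives (3.3). Finally, some $w_i$ is at least $1/p$, and for this index $\tau\ge(1/p-\eta)a_i$. ∎

### 3.2. Naïve and binning solutions

Draw $\lambda^1,\dots,\lambda^n$ independently from $P_{\rm init}$. The *naïve* approach of [4] applies (3.1) to the $n$ outputs and places the weights on the $\lambda^i$. The *binning* approach applies (3.1) to one representative of each of $p$ bins, and divides each weight equally among the samples in its bin. We denote the resulting measure on $\Lambda$ by $\widehat P$.

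By *unlimited samples* we mean the limit $n\to\infty$ for a fixed partition into cells $\mathcal C^j$. In this limit, $\widehat P=\sum_jw_jP_{\rm init}(\,\cdot\mid Q\in\mathcal C^j)$.

Suppose that each representative is the average of the samples in its bin, or the $P_{\rm pred}$-centroid of its cell when samples are unlimited. This includes K-means and, with singleton bins, the naïve approach. Then
$$\int Q_k\,d\widehat P=1-\sum_jw_jx^j_k. \tag{3.4}$$

## 4. Theoretical Results

### 4.1. Insensitivity to the observed distribution

When every $b_i/a_i$ is small, the target enters (3.1) as a small perturbation. This alone does not control the minimizer, because $K$ can be arbitrarily ill-conditioned. The next theorem controls its marginals nonetheless. For $\kappa>0$, define
$$J(\kappa)=\frac1{2\pi}\int_{\mathbb R}\frac{\big(\kappa-\log(1+t^2)\big)_+}{1+t^2}\,dt\in(0,\kappa/2].$$

**Theorem 4.1.** *Let $x^1,\dots,x^p\in(0,1]^d$ be arbitrary, and let $w,w'$ be minimizers for two targets $P,P'$. Assume that $b_i,b_i'\le e^{-\kappa d}a_i$ for all $i$. Then, for every coordinate $k$ and every $f\in C^1[0,1]$ with $|f|\le1$ and $|f'|\le1$,*
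$$\Big|\sum_i(w_i-w_i')f(x^i_k)\Big|\le11\,p^{3/2}e^{-J(\kappa)d}.$$

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *Let $P_{\rm pred}=\nu^{\otimes d}$, where $\nu$ is a probability measure on $(0,1]$ that is not a point mass. There is $c=c(\nu)>0$ with the following property. Let $1\le C\le e^{cd}$, and consider either of these settings:*

*(a) There are $n\le e^{cd}$ samples, grouped into bins in any way and represented by the bin averages.*

*(b) Samples are unlimited, every cell has predicted probability at least $e^{-cd}$, and the representatives are the centroids.*

*Then the solutions computed from the same bins for any $P,P'\in\mathcal P_C$ satisfy*
$$\max_k\Big|\int Q_k\,d\widehat P-\int Q_k\,d\widehat P'\Big|\le11e^{-cd}.$$
*In setting (a), this holds for all groupings and targets simultaneously, with probability at least $1-e^{-cd}$.*

*Proof.* See Appendix B. ∎

Let $\nu$ have mean $\mu$, and take the targets with $r=1\pm(x_1-\mu)$. Both belong to $\mathcal P_2$, and their exact updates give means of $Q_1$ that differ by $2\operatorname{Var}\nu$. For large $d$, one of the two computed means is therefore wrong by at least $\operatorname{Var}\nu-6e^{-cd}$.

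Empirical targets do not help. Replace $P$ and $P'$ by empirical measures of observations drawn independently of the bins. By Markov's inequality, the hypothesis of Theorem 4.1 persists with $\kappa/2$ in place of $\kappa$, outside an event of probability $2pe^{-\kappa d/2}$.

### 4.2. Collapse of the naïve weights

For the rest of this section, $P_{\rm pred}$ is uniform and limits are taken as $d\to\infty$. Define
$$z_i=\frac{a_i^{-1}}{\sum_{j}a_j^{-1}},\qquad m_i=\prod_{k=1}^d\Big(1-\frac{x^i_k}2\Big).$$
Neither vector depends on the target. For $P\in\mathcal P_C$ we have $b_i/a_i\le Cm_i$, and for $P=P_{\rm pred}$ we have $b_i/a_i=m_i$.

**Theorem 4.3.** *Fix $C\ge1$ and $\beta<e/2$. Suppose that $n\le\beta^d$ and $n(3/4)^d\to\gamma\in[0,\infty]$. The naïve weights have the following properties, with all limits in probability.*

*(i) If $\gamma=0$, then $\sup_{P\in\mathcal P_C}\|w-z\|_1\to0$.*

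*(ii) If $P=P_{\rm pred}$, then $\max_im_i\to0$, and there are random $\varepsilon_d\to0$ such that*
$$w_i\le m_i+\big((1-\gamma)_++\varepsilon_d\big)z_i\quad\text{for all }i.$$
*If also $\gamma\le1$, then $\|w-(1-\gamma)z-m\|_1\to0$.*

**Proposition 4.4.** *Suppose that $d^{-1}\log n\to\alpha<\infty$. If $\alpha=0$, then $\max_iz_i\to1$ in probability. If $\alpha>0$, let $u>1$ solve $u-1-\log u=\alpha$, and put $s=1-1/u$. Then the decreasing rearrangement of $z$ converges, in finite-dimensional distributions, to*
$$\Big(\Gamma_j^{-1/s}\Big/\sum_{l\ge1}\Gamma_l^{-1/s}\Big)_{j\ge1},$$
*where the $\Gamma_j$ are the arrival times of a unit Poisson process. This is the Poisson–Dirichlet law $\mathrm{PD}(s,0)$ [15].*

*Proofs.* See Appendix C. ∎

In the illustrative example, a subexponential sample size therefore leaves almost all the weight on a single sample, although equal weights would have been correct. For $0<\gamma<1$, a fraction $1-\gamma$ of the mass still sits on a few samples, with $s\approx0.49$. For $\gamma\ge1$, within the range of the theorem, the largest weight tends to zero.

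### 4.3. The sample size needed for consistency

Call the naïve method *marginally consistent* if
$$\sum_iw_if(x^i_1)-\int f(x_1)\,dP\to0$$
in probability for every Lipschitz function $f$. The end of the collapse is not enough for this, but a larger exponential sample size is.

**Theorem 4.5.** *Let $P_{\rm pred}$ be uniform.*

*(i) If $n\le\beta^d$ with $\beta<e/2$, the naïve method is not marginally consistent for $P=P_{\rm pred}$.*

*(ii) If $n\ge\beta^d$ with $\beta>e$, and $C$ is fixed, there are $A,c>0$ such that, for all $d\ge2$ and $P\in\mathcal P_C$,*
$$\mathbb E\sup_{\operatorname{Lip}f\le1}\Big|\sum_iw_if(x^i_1)-\int f(x_1)\,dP\Big|\le Ae^{-cd}.$$

*Proof.* See Appendix D. ∎

### 4.4. Regular grids

Divide each axis into $N$ equal intervals with midpoints $c_j=(j-\frac12)/N$, and represent the $N^d$ cells by their centers. Let $h_j$ be continuous and piecewise linear with knots $0,c_1,\dots,c_N$, with $h_j(0)=0$ and $h_j(c_l)=\delta_{jl}$, and constant on $[c_N,1]$. Put
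$$u_{\mathbf j}=\int\prod_kh_{j_k}(y_k)\,dP(y).$$
Away from the boundary, these are the usual linear binning weights [9]. Let $e_*$ be the unit vector of the corner cell $\mathbf j=(1,\dots,1)$.

**Theorem 4.6.** *For every target, the minimizer is $w=u+(1-\|u\|_1)e_*$. For $P=P_{\rm pred}$ uniform and unlimited samples,*
$$d_{TV}(\widehat P,P_{\rm update})=1-\Big(1-\frac1{4N}\Big)^d-\frac{1-(3/4)^d}{N^d}.$$
*For $N=N(d)\ge2$, this tends to zero if and only if $N/d\to\infty$.*

*Proof.* The function $y\mapsto\min(c_i,y)$ lies in the span of the $h_j$, so it equals $\sum_j\min(c_i,c_j)h_j(y)$. Taking products and integrating gives $Ku=b$. Since $\sum_jh_j(y)=\min(1,2Ny)$, we have $\|u\|_1\le1$. Also $Ke_*=a_*\mathbf 1$. Thus $w$ is a probability vector and $Kw-b$ is constant, so $w$ is the minimizer.

In the uniform case, $\int h_1=3/(4N)$ and $\int h_j=1/N$ for $j\ge2$. Every cell other than the corner therefore receives at most its correct mass $N^{-d}$. The total variation distance is the excess at the corner, whose weight is
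$$1-\Big(1-\frac1{4N}\Big)^d+\Big(\frac3{4N}\Big)^d.$$
The formula and the last assertion follow. ∎

## 5. Examples and Other Objectives

### 5.1. Moderate dimensions

The constant in Corollary 4.2 is small, but the explicit formulas already matter in moderate dimensions. Consider the illustrative example.

- With $d=3$ and $N=10$, the corner cell receives about $7.4\%$ of the mass instead of $0.1\%$.
- With $d=10$ and $N=4$, there are over a million bins, and one of them receives more than $47\%$.
- With $d=40$ and $n=1000$, Lemma 3.1 gives $w_i\le a_*/a_i+m_i$ for the naïve weights. The first term ignores the target, and the second has expected total about $0.01$.

Our theorems use the unit cube as the integration domain. The sample bounding box, which [4] also permits, does not prevent the collapse. Samples on its upper faces, in the coordinate $q$, have $a_i=b_i=0$. Hence $\tau\le0$, and every other sample has $w_i\le b_i/a_i$. Shrinking the box only decreases this ratio, which is an average of a nondecreasing function. For $P\in\mathcal P_C$, the expected mass outside the at most $d$ samples on these faces is thus at most $Cn(3/4)^d$.

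### 5.2. Changing the objective

The remedy in [6] averages the squared discrepancy over all $2^d$ corners. Up to a constant factor, this replaces $K$ by $\prod_k(1-|x_k-y_k|)$. Lemma 3.1 then applies with $a_i=1$, and summing (3.2) gives $n\tau\le1+\sum_{i\ne j}K_{ij}$. For uniform predictions and $P\in\mathcal P_C$, it follows that
$$\mathbb E\sum_i|w_i-1/n|\le2(n^2+Cn)(2/3)^d.$$
For fixed $C$ and $n=o((3/2)^{d/2})$, the collapse disappears, but the weights still ignore the target.

Recovering the marginals is not intrinsically hard. Suppose that we instead minimize the sum of the $d$ squared $L^2$ distances between the marginal distribution functions. This is in the spirit of the coordinate weights of [16]. The rejection argument in Appendix D bounds the expected minimum by $d\big(C/(2n)+e^{-n/C}\big)$, so $n\gg Cd$ samples suffice. The exponential cost comes from the objective (3.1).

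## 6. Conclusions

Under the predictability assumption alone, the convergence theory of [4] cannot be strengthened to a guarantee with subexponential cost in the data dimension. This holds for the naïve method and for binning by cell averages chosen independently of the target. In the uniform case, the exponential order is attained by the naïve method, while regular grids cost more.

We have not determined the exact base for marginal consistency within $[e/2,e]$. The lower bounds do not cover bins designed from the observed distribution, and we make no claim that kernel density estimation performs better. It would be useful to identify objectives that recover a prescribed family of events at polynomial cost.

## Appendix A. Proof of Theorem 4.1

By symmetry, take $k=1$. We first extend the inequality of [17], which corresponds to $f=1$ and $\xi=0$ below.

**Lemma A.1.** *For $f$ as in Theorem 4.1, $\sigma\in\mathbb R^p$ and $\xi\in\mathbb R$,*
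$$\Big|\sum_j\sigma_jf(x^j_1)\,a_j^{1/2+\mathrm i\xi}\Big|\le3\sqrt p\,(1+4\xi^2)^{d/2}(\sigma^\top K\sigma)^{1/2}.$$

*Proof.* Equip $(0,1]^d$ with the measure $d\omega=\prod_k dt_k/(2\sqrt{t_k})$, and let $\psi_j$ be the indicator of $\{t\preceq x^j\}$. Then $\langle\psi_j,\psi_l\rangle_{L^2(\omega)}=K_{jl}^{1/2}$.

The operator $B=\sum_j\sigma_j\,\psi_j\otimes\psi_j$ has rank at most $p$ and squared Hilbert–Schmidt norm $\sigma^\top K\sigma$. Its trace norm is therefore at most $(p\,\sigma^\top K\sigma)^{1/2}$.

Define
$$\phi(t)=(1+2\mathrm i\xi)^{d-1}\big[(1+2\mathrm i\xi)f(t_1)+2t_1f'(t_1)\big]\prod_kt_k^{\mathrm i\xi}.$$
Then $|\phi|\le3(1+4\xi^2)^{d/2}$. Integrating one coordinate at a time gives
$$\int\phi\,\psi_j\,d\omega=f(x_1^j)\,a_j^{1/2+\mathrm i\xi}.$$
The sum in the lemma is thus the trace of $B$ composed with multiplication by $\phi$. Its modulus is at most $\|\phi\|_\infty$ times the trace norm of $B$. ∎

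*Proof of Theorem 4.1.* Put $\eta=e^{-\kappa d}$, so that $\eta\le e^{-J(\kappa)d}$. If $p\eta\ge1$, the claimed bound exceeds $2$ and is trivial. Assume that $p\eta<1$. By Lemma 3.1, both multipliers $\tau,\tau'$ lie in $(0,a_*]$.

*Step 1: localization.* Let $\sigma=w-w'$ and $I=\{j:a_j\le a_*/\eta\}$. By (3.3) and nonnegativity of the weights, $|\sigma_j|\le a_*/a_j+\eta$. Hence
$$\sum_{j\notin I}|\sigma_j|\le2p\eta,\qquad\sum_{j\in I}|\sigma_j|a_j\le2pa_*. \tag{A.1}$$

*Step 2: an energy estimate.* Set $g=Kw-b-\tau\mathbf 1$, and define $g'$ in the same way. By (3.2),
$$\sigma_j(g_j-g_j')=-w_jg_j'-w_j'g_j\le0.$$
Let $\sigma_I$ and $\sigma_{I^c}$ be the restrictions of $\sigma$, extended by zero. Summing over $I$ gives
$$\sigma_I^\top K\sigma_I\le-\sigma_I^\top K\sigma_{I^c}+\sigma_I^\top(b-b')+(\tau-\tau')\sum_{j\in I}\sigma_j.$$
Now use $K_{jl}\le a_j$, $|b_j-b_j'|\le\eta a_j$, $\sum_j\sigma_j=0$ and (A.1). The three terms are at most $4p^2\eta a_*$, $2p\eta a_*$ and $2p\eta a_*$, respectively. Therefore
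$$\sigma_I^\top K\sigma_I\le8p^2\eta a_*. \tag{A.2}$$

*Step 3: analytic continuation.* Consider the entire function
$$G(\zeta)=\sum_{j\in I}\sigma_jf(x_1^j)\,(a_j/a_*)^\zeta.$$
Since $a_j/a_*\ge1$, (A.1) gives $|G|\le2p$ on the half-plane $\operatorname{Re}\zeta\le1/2$. On its boundary, Lemma A.1 and (A.2) give
$$\big|G(\tfrac12+\tfrac{\mathrm it}2)\big|\le9p^{3/2}(1+t^2)^{d/2}e^{-\kappa d/2}.$$
Combining the two bounds,
$$\log\big|G(\tfrac12+\tfrac{\mathrm it}2)\big|\le\log(9p^{3/2})-\frac d2\big(\kappa-\log(1+t^2)\big)_+.$$

For a bounded holomorphic function on a half-plane, the logarithm of its modulus is at most the Poisson integral of the boundary values of that logarithm [8, Chapter II]. Thus
$$\log|G(0)|\le\int_{\mathbb R}\log\big|G(\tfrac12+\tfrac{\mathrm it}2)\big|\,\frac{dt}{\pi(1+t^2)}\le\log(9p^{3/2})-J(\kappa)d.$$
The indices outside $I$ contribute at most $2p\eta\le2p^{3/2}e^{-J(\kappa)d}$, which completes the proof. ∎

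## Appendix B. Proof of Corollary 4.2

Let $\mu$ be the mean of $\nu$, and choose $\delta>0$ with $\nu((0,\mu-2\delta))>0$. The function
$$\rho(x)=\int\min(1,y/x)\,d\nu(y)$$
is nonincreasing and at most $1$, and $\rho_0=\rho(\mu-2\delta)<1$. Put
$$\kappa=\tfrac\delta2\log(1/\rho_0),\qquad c=\min\{\kappa,\ \delta^2,\ \tfrac25J(\kappa)\}.$$

Write $\bar x=d^{-1}\sum_kx_k$. If a representative satisfies $\bar x^i\ge\mu-\delta$, then at least $\delta d$ of its coordinates are at least $\mu-2\delta$. For $P\in\mathcal P_C$, this implies
$$b_i/a_i\le C\prod_k\rho(x_k^i)\le C\rho_0^{\delta d}\le e^{-\kappa d}.$$

In setting (a), Hoeffding's inequality shows that all samples satisfy $\bar x\ge\mu-\delta$, except with probability at most $ne^{-2\delta^2d}\le e^{-cd}$. On this event, every average of samples satisfies the same inequality.

In setting (b), let $x$ be the centroid of a cell, and let $X\sim P_{\rm pred}$. Jensen's inequality and Hoeffding's lemma give
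$$e^{4\delta d(\mu-\bar x)}\le\mathbb E\big[e^{4\delta\sum_k(\mu-X_k)}\,\big|\,X\text{ in the cell}\big]\le e^{cd+2\delta^2d}\le e^{3\delta^2d}.$$
Again $\bar x\ge\mu-\delta$.

In both settings $p\le e^{cd}$, so $p^{3/2}e^{-J(\kappa)d}\le e^{-cd}$. Apply Theorem 4.1 with $f(x)=x$, and use (3.4). ∎

## Appendix C. Proofs of Theorem 4.3 and Proposition 4.4

*Proof of Theorem 4.3.* Put $v_i=1/a_i$, and define
$$V=\sum_iv_i,\qquad M=\sum_im_i,\qquad T=\sum_{i\ne j}v_iK_{ij}v_j,\qquad U=\sum_{i\ne j}v_iK_{ij}m_j.$$
None of these depends on $P$. Over the unit square,
$$\iint\frac{\min(x,y)}{xy}\,dx\,dy=2,\qquad\iint\frac{\min(x,y)}x\Big(1-\frac y2\Big)dx\,dy=\frac{19}{36}.$$
Independence of the coordinates now gives
$$\mathbb EM=n(3/4)^d,\quad\mathbb E\sum_im_i^2=n(7/12)^d,\quad\mathbb ET\le n^22^d,\quad\mathbb EU\le n^2(19/36)^d.$$

We draw four consequences, with all limits in probability.

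1. Since $7\beta/12<1$, we have $\max_im_i\to0$.
2. Since $\beta<27/19$, we have $U/\mathbb EM\to0$.
3. If $\gamma=0$, then $M\to0$. If $\gamma>0$, then $\operatorname{Var}M/(\mathbb EM)^2\le(28/27)^d/n\to0$, so $M/\mathbb EM\to1$.
4. We have $T/V\to0$. To see this, choose $\varepsilon>0$ with $2\beta<e^{1-\varepsilon}$. Each $\log v_i$ is a sum of $d$ standard exponential variables. With probability tending to one, at least half of the $v_i$ exceed $e^{(1-\varepsilon)d}$. Thus $T/V=O_{\mathbb P}\big(n(2e^{\varepsilon-1})^d\big)$.

By (3.3),
$$w_j\le\tau_+v_j+Cm_j. \tag{C.1}$$
Multiply (3.2) by $v_i$, sum over $i$, and use (C.1). This gives
$$\tau V+\sum_ib_iv_i\le1+\sum_{i\ne j}v_iK_{ij}w_j\le1+\tau_+T+CU.$$
Consequently,
$$\tau_+(V-T)\le\Big(1-\sum_ib_iv_i+CU\Big)_+. \tag{C.2}$$

If $\gamma=0$, then (C.2) gives $\tau_+V\le1+o_{\mathbb P}(1)$, uniformly over $\mathcal P_C$. By (C.1), $\sum_i(w_i-z_i)_+\le o_{\mathbb P}(1)+CM\to0$. Both $w$ and $z$ sum to one, so (i) follows.

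If $P=P_{\rm pred}$, take $C=1$ and note that $\sum_ib_iv_i=M$. The right side of (C.2) tends to $(1-\gamma)_+$, also when $\gamma=\infty$. Substitution into (C.1) proves the inequality in (ii). For $\gamma\le1$, the vector $(1-\gamma)z+m$ has total mass tending to one, so this inequality implies the $\ell^1$ convergence. ∎

*Proof of Proposition 4.4.* The variables $Y_i=\log v_i$ are independent with density $\varphi(t)=t^{d-1}e^{-t}/(d-1)!$. Let $\Phi$ be their distribution function, $\bar\Phi=1-\Phi$, and $\mathfrak h=\varphi/\bar\Phi$. Then
$$\frac1{\mathfrak h(t)}=\int_0^\infty(1+y/t)^{d-1}e^{-y}\,dy.$$
Thus $\mathfrak h$ is nondecreasing. By dominated convergence, $\mathfrak h(t)\to1-1/u$ whenever $t/d\to u>1$. Cramér's theorem gives $d^{-1}\log\bar\Phi(ud)\to-(u-1-\log u)$ for $u>1$.

Suppose that $\alpha>0$, and define $t_d$ by $n\bar\Phi(t_d)=1$. Then $t_d/d\to u$. The limit of $\mathfrak h$ gives $n\bar\Phi(t_d+y)\to e^{-sy}$ for every real $y$. The largest of the numbers $v_ie^{-t_d}$ therefore converge jointly to the $\Gamma_j^{-1/s}$.

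It remains to control the small terms. Since $\varphi(t_d-y)\le\varphi(t_d)e^{y-y(d-1)/t_d}$ and $n\varphi(t_d)=\mathfrak h(t_d)$,
$$\mathbb E\sum_iv_ie^{-t_d}\,\mathbb I(Y_i\le t_d-L)\le\mathfrak h(t_d)\int_L^\infty e^{-y(d-1)/t_d}\,dy\longrightarrow su\,e^{-L/u}.$$
This limit vanishes as $L\to\infty$. Hence $Ve^{-t_d}$ converges, jointly with the largest terms, to $\sum_j\Gamma_j^{-1/s}$.

Now suppose that $\alpha=0$. The case $n=1$ is trivial, so let $n\ge2$ and $Y=\max_iY_i$. Then $Y/d\to1$ in probability, so $\mathfrak h(Y)\to0$ in probability. Given $Y$, the other variables are independent and conditioned to be at most $Y$. Therefore
$$\mathbb E\big[Ve^{-Y}-1\mid Y\big]=\frac Yd\,\mathfrak h(Y)\,\frac{(n-1)\bar\Phi(Y)}{\Phi(Y)}.$$
The last fraction has expectation one, because $\Phi(Y)$ is the maximum of $n$ uniform variables. Thus $Ve^{-Y}\to1$ in probability. ∎

## Appendix D. Proof of Theorem 4.5

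*Proof of (i).* Pass to a subsequence along which $n(3/4)^d\to\gamma\in[0,\infty]$ and $d^{-1}\log n$ converges.

Marginal consistency for the uniform target forces $\max_iw_i\to0$ in probability, as one sees by testing against finitely many narrow Lipschitz bumps. If $\gamma<1$, this contradicts Theorem 4.3(ii) and Proposition 4.4.

If $\gamma\ge1$, choose $\beta'\in(\beta,e/2)$. By Theorem 4.3(ii), the samples with $m_i\le(\beta')^{-d}$ carry total weight at most $(\beta/\beta')^d+o_{\mathbb P}(1)$. Let $f(x)=\log(1-x/2)$. Every other sample satisfies $d^{-1}\sum_kf(x^i_k)>-\log\beta'$.

The minimizer is almost surely unique, and the problem is invariant under permutations of the coordinates. Since $f$ is bounded,
$$\liminf\mathbb E\sum_iw_if(x^i_1)=\liminf\mathbb E\sum_iw_i\,\frac1d\sum_kf(x_k^i)\ge-\log\beta'>\log\frac2e=\int_0^1f.$$
This rules out marginal consistency. ∎

For part (ii), let $H_d$ be the space of functions $g(x)=\int_{t\preceq x}\dot g(t)\,dt$ on $[0,1]^d$, with norm $\|g\|=\|\dot g\|_{L^2}$. By Fubini's theorem and the Cauchy–Schwarz inequality,
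$$\Big|\sum_iw_ig(x^i)-\int g\,dP\Big|\le\|g\|\,D(w). \tag{D.1}$$
Constants do not belong to $H_d$, so we need an approximate constant of controlled norm.

**Lemma D.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $d\ge2$, there are $\chi\in H_d$ and $\tilde\chi\in H_{d-1}$ with*
$$0\le\chi(x)\le\tilde\chi(x_2,\dots,x_d)\le1,\qquad\int\chi\,dx\ge1-e^{-cd},\qquad\|\chi\|^2,\ \|\tilde\chi\|^2\le(2e^{1+\varepsilon})^d.$$

*Proof.* For $\Delta>0$, put $t_j=e^{-j\Delta}$ and $E_j(x)=\min(1,x/t_j)$. Let $g_0=E_0$ and $g_j=E_j-E_{j-1}$ for $j\ge1$. These functions are nonnegative and sum to one on $(0,1]$. They are orthogonal in $H_1$, because $\langle E_j,E_l\rangle=1/\max(t_j,t_l)$.

Their integrals are $\pi_0=1/2$ and $\pi_j=(t_{j-1}-t_j)/2$. Their squared norms are $1$ and $1/t_j-1/t_{j-1}$, respectively. Hence
$$\|g_j\|^2\le2e^{2j\Delta}\pi_j\quad\text{for all }j\ge0.$$
The distribution $(\pi_j)$ has geometric tails, and
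$$\sum_jj\Delta\,\pi_j=\frac{\Delta}{2(1-e^{-\Delta})}\to\frac12\quad\text{as }\Delta\to0.$$
Fix $\Delta$ so that this mean is less than $\ell=(1+\varepsilon)/2$. Define
$$\chi(x)=\sum_{\Delta(j_1+\dots+j_d)\le\ell d}\ \prod_{k=1}^dg_{j_k}(x_k),\qquad\tilde\chi(x_2,\dots,x_d)=\sum_{\Delta(j_2+\dots+j_d)\le\ell d}\ \prod_{k=2}^dg_{j_k}(x_k).$$
The pointwise inequalities follow from $g_j\ge0$ and $\sum_jg_j\le1$. Orthogonality bounds both squared norms by $2^de^{2\ell d}$. Finally, $\int\chi$ is the probability that $d$ independent variables with law $(\pi_j)$ have sum at most $\ell d/\Delta$. Chernoff's bound gives the remaining claim. ∎

*Proof of (ii).* We first bound the minimum of (3.1) by rejection sampling. Retain sample $i$ with probability $r(x^i)/C$. The number $R$ retained is binomial with parameters $n$ and $1/C$, and given $R$ the retained points are iid with law $P$.

Given $R\ge1$, equal weights on these points have expected squared error at most
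$$\frac1R\int\prod_kx_k\,dP\le\frac{C2^{-d}}R.$$
Also $\mathbb E[R^{-1};R\ge1]\le2\,\mathbb E(R+1)^{-1}\le2C/n$, and $D\le1$ always. The minimizer therefore satisfies
$$\mathbb E\,D(w)^2\le2C^22^{-d}/n+e^{-n/C}. \tag{D.2}$$

Choose $\varepsilon>0$ with $e^{1+\varepsilon}<\beta$, and take $\chi,\tilde\chi$ from Lemma D.1. Let $f$ be 1-Lipschitz. We may assume that $f(0)=0$, so that $|f|\le1$ and $\|f\|_{H_1}\le1$. Split
$$f(x_1)=f(x_1)\tilde\chi+f(x_1)(1-\tilde\chi).$$
The first term has norm at most $\|\tilde\chi\|$ in $H_d$. The second is bounded in absolute value by $1-\chi$. Since the weights sum to one, (D.1) gives
$$\sum_iw_i\big(1-\chi(x^i)\big)\le\int(1-\chi)\,dP+\|\chi\|D(w).$$
Applying (D.1) also to the first term, we obtain
$$\Big|\sum_iw_if(x_1^i)-\int f(x_1)\,dP\Big|\le2(2e^{1+\varepsilon})^{d/2}D(w)+2Ce^{-cd}.$$
The right side does not depend on $f$. By (D.2) and $n\ge\beta^d$, its expectation decays exponentially in $d$. ∎
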